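\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[noend]{algorithmic}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\setenumerate[1]{leftmargin=*,label={\upshape(\arabic*)}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\LDPO}{\mathcal{L}_{\mathrm{DPO}}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\Vert #2)}
\newcommand{\eps}{\varepsilon}
\newcommand{\hpi}{\hat\pi}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cp}{cap}
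\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Ham}{Ham}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Path Coverage and the Optimal Learning Curve\\ of Online Preference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model trained on preferences over its own samples can improve the coverage of its own data. Existing analyses of this effect need a first batch as large as the coverage coefficient of the base model, which can be exponential. We determine how far coverage can be improved at a given budget, for every base policy and every bounded reward. The answer is the \emph{path coverage profile} $U(C)$. This is the target mass that cannot be reached from the base policy by chains of edits whose congestion, measured against the KL regularization path, is at most $C$. For any class of $e^d$ reward models with Lipschitz differences, we show that on-policy direct preference optimization (DPO), sampled at a random KL coefficient, attains total variation error about $U(N/d)$ from $N$ comparisons. It uses no exploration bonus and does not know the metric. Conversely, near every instance there is a family of instances on which no learner does better, even with arbitrary adaptive queries. The bounds agree up to a small additive error and a polynomial rescaling of $N$. In particular, polynomially many comparisons suffice whenever the regularization path moves its mass by small edits. This can hold when coverage and eluder dimension are exponential and the target is disconnected.
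\end{abstract}

\section{Introduction}

Large language models are commonly aligned using pairwise preferences, either through a learned reward \citep{christiano17} or by direct preference optimization (DPO) \citep{rafailov23}. In its offline form, DPO sees only responses drawn from a fixed base policy. Its sample complexity is then governed by \emph{coverage}, the extent to which the base policy already generates what the target policy would. For long responses, the density ratio between the two is typically exponential in the length.

On-policy variants draw fresh responses from the model being trained, and they work markedly better in practice \citep{guo24}. \citet{kim26} explain this by a \emph{coverage improvement principle}: an update brings the sampler closer to the target, so the next batch is more informative. They prove linear convergence of on-policy DPO once the batch size exceeds a coverage threshold. That threshold is at least the feature coverage coefficient of the base policy. Their theorem thus shows that poor coverage need not be paid for again at each level of accuracy, but it is still paid for in full by the first batch.

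This leaves open how far a model can bootstrap itself on a smaller budget. In the worst case it cannot do so at all \citep{xie25,foster25}. Explicit exploration avoids base coverage, but its guarantees need a small dimension, eluder dimension or coverability of the whole class \citep{xiong24,xie25}, and the eluder dimension is already exponential for very small neural networks \citep{dong21}. We therefore ask: \emph{given a base policy and a reward, how much of the target can be learned from $N$ comparisons, and is exploration needed to learn it?}

\paragraph{Our contributions.} We answer both questions for general classes of reward models whose differences are Lipschitz in some metric on responses. The relevant object is the \emph{regularization path}, the curve of optimal policies that joins the base policy to the target as the KL penalty is relaxed. We view its probabilities as capacities on the response space. The learnable part of the target is the \textbf{maximum flow from the base policy} through these capacities.

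\begin{itemize}
\item In Section~\ref{sec:setup}, we define the path coverage profile $U$ and prove a lower bound in its terms. The bound holds in a neighborhood of every instance and against all adaptive learners.

\item In Section~\ref{sec:upper}, we show that on-policy DPO attains this bound after one change to its sampler, which draws the KL coefficient at random. This identifies the local minimax error as $U(N/d)$, up to a small additive error and a polynomial rescaling of the argument.

\item In Section~\ref{sec:flow}, we prove that $1-U$ is the value of a maximum flow problem. We deduce polynomial sample complexity for paths that move by small edits, and for targets with arbitrarily many isolated modes. We also give an exponential separation from offline learning in the total number of samples.
\end{itemize}
Appendix~\ref{app:related} reviews earlier work, and the remaining appendices contain the proofs.

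\section{Formalization of Path Coverage}\label{sec:setup}

\subsection{Problem Setup}

\paragraph{Notation.} Prompts $x$ are drawn from a distribution $\cD$ on a finite set. Each prompt has a finite response set $\cA_x$, a base policy $\pi_0(\cdot\mid x)$ of full support, and a pseudometric $\rho_x$ on $\cA_x$. We drop $x$ when it is fixed, and put $\rho(a,S)=\min_{b\in S}\rho(a,b)$ with $\rho(a,\varnothing)=\infty$. Divergences between policies are averaged over $x\sim\cD$. For a function $f$ of prompt and response, let
\[
\pi_f(a\mid x)\propto\pi_0(a\mid x)e^{f(x,a)},\qquad \Delta f(x,a,b)=f(x,a)-f(x,b),\qquad \osc f=\max|\Delta f|.
\]

\paragraph{Learning from preferences.} Labels follow the Bradley--Terry model with reward $r^*=\gamma f^*$. That is, $a$ is preferred to $b$ with probability $\sigma(\gamma\Delta f^*(x,a,b))$, where $\sigma$ is the sigmoid. The target $\pi^*=\pi_{f^*}$ maximizes $\E_\pi r^*-\gamma\KL{\pi}{\pi_0}$, and the suboptimality of $\pi$ for this objective is $\gamma\KL{\pi}{\pi^*}$. The DPO loss of $\pi_f$ on a dataset $D$ of labeled pairs is
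\[
\LDPO(f;D)=-\sum_{(x,a^+,a^-)\in D}\ln\sigma\big(\gamma\Delta f(x,a^+,a^-)\big).
\]
We call $\cI=(\cD,\cA,\rho,\pi_0,f^*)$ an \emph{instance}.

\paragraph{Policy class.} The learner is given a class $\cF$ with $|\cF|\le e^d$, where $d\ge1$.

\begin{ass}\label{ass:class}
We have $f^*\in\cF$. For some $R\ge1$, every $f\in\cF$ satisfies $\osc f\le R$ and $|\Delta(f-f^*)(x,a,b)|\le\rho_x(a,b)$ for all $x,a,b$.
\end{ass}

The second condition says that two responses are close if a reward model that is right about one cannot be very wrong about the other. For token sequences, $\rho$ might be a multiple of the Hamming or edit distance. The condition is vacuous for $\rho(a,b)=2R\cdot1\{a\ne b\}$. Our algorithm never uses $\rho$, so its guarantee holds for the best valid choice. As in \citet{kim26}, we work with bounded rewards, $\gamma R=O(1)$. Hidden constants depend only on the bound for $\gamma R$.

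\paragraph{Path coverage.} The regularization path is
\[
\mu_\beta:=\pi_{\beta f^*},\qquad\beta\in[0,1].
\]
Thus $\mu_\beta$ is optimal for the KL coefficient $\gamma/\beta$, with $\mu_0=\pi_0$ and $\mu_1=\pi^*$. For a fixed prompt, define the capacity for entering $a$ by an edit of size $t$, and the capacity for leaving a set $S$, by
\begin{equation}\label{eq:cap}
c(a,t):=\max_{\beta\in[0,1]}\mu_\beta(a)e^{-\beta t},\qquad \cp(S):=\sum_{a\notin S}c\big(a,\rho(a,S)\big).
\end{equation}
The function $c(a,\cdot)$ is nonincreasing. Since $\mu_\beta\le e^{\beta R}\pi_0$, it equals $\pi_0(a)$ for $t\ge R$, and we set $c(a,\infty)=\pi_0(a)$. The \emph{path coverage profile} of the instance is
\begin{equation}\label{eq:U}
U(C):=\E_{x\sim\cD}\,U_x(C),\qquad U_x(C):=\max_{S\subseteq\cA_x}\big\{\pi^*(S^c\mid x)-C\cp_x(S)\big\},\qquad C\ge1.
\end{equation}
It is nonincreasing and takes values in $[0,1]$. One can think of $S$ as the region where a reward model is correct. The profile is large if some such region misses much of the target although no policy on the path often visits its boundary.

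Keeping only $\beta=0$ in Eq.~\eqref{eq:cap} gives
\[
U(C)\le\E_x\sum_a\big(\pi^*(a\mid x)-C\pi_0(a\mid x)\big)_+,
\]
with equality for the vacuous metric. The right side is the target mass left uncovered at density ratio $C$. Path coverage therefore extends ordinary coverage, and $U(e^R)=0$ always. The question is at what point between $1$ and $e^R$ the profile drops.

\subsection{Local Minimax Lower Bound for Online Preference Learning}\label{sec:lower}

A lower bound for a single instance is impossible, because a learner could have $\pi^*$ built in. We use a neighborhood of instances that differ only by duplicated prompts and rarely generated responses.

An instance $\cI'$ is a \emph{$\delta$-padding} of $\cI$ if there is a map $x'\mapsto x$ carrying $\cD'$ to $\cD$, together with embeddings $\cA_x\subseteq\cA'_{x'}$, such that:
\begin{enumerate}
\item on $\cA_x$, the metric and reward of $\cI'$ are those of $\cI$, and $\pi_0'(\cdot\mid x')$ is proportional to $\pi_0(\cdot\mid x)$;
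\item the added responses are rare along the whole path: $\E_{x'}\max_\beta\mu'_\beta(\cA'_{x'}\setminus\cA_x\mid x')\le\delta$.
\end{enumerate}
Padding cannot make the profile much worse.

\begin{lemma}\label{lem:stable}
The profile of any $\delta$-padding satisfies $U'(2C)\le U(C)+2\delta$ for all $C\ge1$.
\end{lemma}

The learners in the next theorem know the prompt distribution, base policy, metric and class. They may adaptively choose any prompts and any pairs of responses, and may output any policy. This includes optimism, posterior sampling and optimal design.

\begin{thm}[Lower bound near every instance]\label{thm:lower}
Let $\cI$ be any instance with $\osc f^*\le R$. Let $\delta\in(0,1)$, and let $1\le G\le N$ be integers. There exist $(\cD',\cA',\rho',\pi_0')$ and a class $\cF$ with $\ln|\cF|\le G\ln(7N/\delta^2)$ such that:
\begin{enumerate}
\item each $f\in\cF$, taken as the truth, gives a $\delta$-padding of $\cI$ that satisfies Assumption~\ref{ass:class} with $2R$ in place of $R$;
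\item every learner that makes at most $N$ comparisons has
\[
\max_{f\in\cF}\ \E_f\TV(\hpi,\pi_f)\ \ge\ U\!\left(\frac{7N}{G\delta^3}\right)-3\delta.
\]
\end{enumerate}
\end{thm}

The proof takes a maximizing set $S$ in Eq.~\eqref{eq:U} and attaches many copies of $S^c$ to it. One copy carries the true reward. On the others, the reward falls away from $S$ as fast as Assumption~\ref{ass:class} permits. Each false copy then has mass at most $\cp(S)$ along the path, so about $\delta/\cp(S)$ of them fit in a padding. The learner has to search through them.

\section{Optimality of Tempered On-policy DPO}\label{sec:upper}

On-policy training tests a reward model $f$ on the responses that $\pi_f$ generates. This corrects overestimates, since an overrated response gets sampled. An underrated region, however, disappears from the data. If it is far from the rest of the target, nothing brings it back, and samples from $\pi_0$ do not help when $\pi_0$ fails to cover it.

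\paragraph{Tempered on-policy DPO.} Algorithm~\ref{alg:main} samples from
\[
\pi_{\beta f}\propto\pi_0^{1-\beta}\pi_f^{\beta},\qquad\beta\in\cB:=\{0,\tfrac1m,\dots,1\},\quad m:=\lceil R\rceil,
\]
with $\beta$ uniform. This is the policy that the current reward model prescribes for a random KL coefficient. An underrated region is then noticed at the value of $\beta$ where the path first enters it.

We consider two updates. The \emph{averaged} update weights the class by its past DPO loss and gives the sharpest bound. The \emph{damped} update needs only ordinary DPO on a fresh batch, followed by a small step towards the solution in logit space. In both cases the iterates lie in the convex hull $\conv\cF$, whose members inherit the two bounds of Assumption~\ref{ass:class}.

\begin{algorithm}[t]
\caption{Tempered On-policy DPO}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE base policy $\pi_0$, class $\cF$, range $R$, rounds $K$, batch size $n$ ($n=1$ if averaged)
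\STATE Let $f_1$ be the uniform average of $\cF$ (if damped, any element of $\conv\cF$ will do)
\FOR{$k=1,\dots,K$}
\STATE Collect a set $D_k$ of $n$ labeled pairs, each from $x\sim\cD$, $\beta\sim\mathrm{Unif}(\cB)$, $a^1,a^2\sim\pi_{\beta f_k}(\cdot\mid x)$
\IF{averaged}
\STATE $f_{k+1}=\sum_{h\in\cF}p_{k+1}(h)\,h$, where $p_{k+1}(h)\propto\exp\big(-e^{-\gamma R}\sum_{j\le k}\LDPO(h;D_j)\big)$
\ENDIF
\IF{damped}
\STATE $f_{k+1}=(1-\eta)f_k+\eta h_k$, where $h_k\in\argmin_{h\in\cF}\LDPO(h;D_k)$ and $\eta=\frac1{2R}$
\ENDIF
\ENDFOR
\RETURN $\hpi=\pi_{f_k}$ for a uniformly random $k\in\{1,\dots,K\}$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

What training controls is the error of a reward model along its own path,
\[
W(f):=\E_x\sum_{\beta\in\cB}\Var_{a\sim\pi_{\beta f}(\cdot\mid x)}\big(f(x,a)-f^*(x,a)\big).
\]
The main step of the analysis converts this into an error against the target. The true and learned paths can differ by exponential factors, so a change of measure is too costly. We instead show that a superlevel set of $f-f^*$ is a cut of capacity $O(W(f))$.

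\begin{prop}[From on-policy error to target error]\label{prop:cut}
Under Assumption~\ref{ass:class}, for every $f\in\conv\cF$ and $C\ge1$,
\begin{align*}
\TV(\pi_f,\pi^*)&\le U(C)+(161C+22R)\,W(f)+2\sqrt{W(f)},\\
\KL{\pi_f}{\pi^*}&\le3R\big(U(C)+(161C+22R)\,W(f)\big).
\end{align*}
\end{prop}

Both updates drive $W$ to zero at a rate that involves no form of coverage. This gives the upper bound.

\begin{thm}[Convergence of tempered on-policy DPO]\label{thm:upper}
Suppose Assumption~\ref{ass:class} holds. Let
\[
\xi=\frac{Rd}{\gamma^2N}\quad\text{(averaged update, $N=K$)},\qquad\qquad \xi=\frac{Rd}{\gamma^2n}+\frac{R^4}{K}\quad\text{(damped update)}.
\]
Then the output of Algorithm~\ref{alg:main} satisfies, for all $C\ge1$,
\begin{align*}
\E\TV(\hpi,\pi^*)&\le U(C)+O\big((C+R)\xi+\sqrt\xi\big),\\
\E\,\KL{\hpi}{\pi^*}&\le3R\,U(C)+O\big(R(C+R)\xi\big).
\end{align*}
\end{thm}

The coefficient of $U$ in the first bound is one, as it is in Theorem~\ref{thm:lower}. To combine the two, define the local minimax risk
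\[
\mathfrak M_\cI(N,d,\delta):=\sup_{\cD',\cA',\rho',\pi_0',\cF}\ \inf_{\text{learner}}\ \max_f\ \E_f\TV(\hpi,\pi_f).
\]
Here $|\cF|\le e^d$ and the learner makes $N$ arbitrary adaptive comparisons. The maximum runs over those $f\in\cF$ that, taken as the truth, give a $\delta$-padding of $\cI$ and satisfy Assumption~\ref{ass:class} with range $2R$.

\begin{cor}[The optimal learning curve]\label{cor:main}
Let $\cI$ be any instance with $\osc f^*\le R$, and let $\gamma\asymp1/R$ and $\delta\in(0,1)$. If $N\ge R^4d/\delta^2$ and $d\ge\Lambda:=\ln(7N/\delta^2)$, then
\[
U\!\left(\frac{14\Lambda}{\delta^3}\cdot\frac Nd\right)-3\delta\ \le\ \mathfrak M_\cI(N,d,\delta)\ \le\ U\!\left(\frac{\delta}{R^3}\cdot\frac Nd\right)+O(\delta).
\]
The upper bound is attained by Algorithm~\ref{alg:main} with the averaged update.
\end{cor}

The two arguments of $U$ differ by a factor $\mathrm{poly}(R,1/\delta,\ln N)$, while the profile can drop anywhere up to $e^R$. The corollary therefore decides whether a given constant accuracy costs polynomially or exponentially many samples, up to an arbitrarily small change in that accuracy. In the exponential case it also gives the exponent. A single algorithm achieves this on all instances.

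\begin{rmk}[Scope]
The lower bound uses the least favorable class of a given size and Lipschitz geometry. For a particular class with more structure, exploration can do exponentially better. For example, the optimal design of \citet{kim26} removes coverage for linear classes. Corollary~\ref{cor:main} shows that an improvement which is stable under padding must use such additional structure.
\end{rmk}

\begin{rmk}[The two updates]
The averaged update enters the proof only through its regret for the logistic loss. Any online learner with predictions in $\conv\cF$ can replace it, with its regret bound in place of $d$. This covers infinite classes. For the damped update, both the batch size and the number of rounds are linear in $C$, so our bound on its total sample size is quadratic in $C$.
\end{rmk}

\section{Polynomial Sample Complexity via Edit Flows}\label{sec:flow}

We defined $U$ by cuts because they drive both proofs. Its dual form describes which responses get learned.

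Fix a prompt. An \emph{edit chain} is a finite sequence of responses $(a_0,\dots,a_T)$ with $T\ge0$. Its edit sizes are $t_0=\infty$ and $t_i=\rho(a_{i-1},a_i)$. An \emph{edit flow of congestion $C$} is a finitely supported nonnegative measure $Q$ on edit chains such that, for all $a\in\cA$ and $t\in[0,\infty]$,
\[
Q(\text{the chain ends at }a)\le\pi^*(a),\qquad \int\#\{i:a_i=a,\ t_i\ge t\}\,dQ\le C\,c(a,t).
\]
Taking $t=\infty$ shows that the starting points must be covered by the base policy. Later points need only be covered by some policy on the path, provided they are entered by small edits.

\begin{thm}[Flow characterization]\label{thm:flow}
The largest total mass of an edit flow of congestion $C$ is $1-U_x(C)$.
\end{thm}

The flow may depend on $f^*$ in any way and need not be Markovian. Algorithm~\ref{alg:main} competes with the best one without ever editing a response. We give two sufficient conditions for a good flow to exist.

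\begin{prop}\label{prop:suff}
Suppose that one of the following conditions holds for every prompt.
\begin{enumerate}
\item \emph{The path moves by small edits.} There are $0=\beta_0\le\dots\le\beta_T=1$ such that $\mu_{\beta_{i-1}}$ and $\mu_{\beta_i}$ can be coupled to lie within distance $L$, except with probability $\eps/T$. Then $U(1+Te^L)\le\eps$.

\item \emph{The modes are covered.} The base policy is the marginal of a law $\pi_0(a,z)$ with a finite latent variable $z$. Let $\mu_\beta(a,z)\propto\pi_0(a,z)e^{\beta f^*(a)}$, with $z$-marginal $w_\beta$, and let $C_0\ge1$. For all $z$ in a set of $w_1$-mass at least $1-\eps$, and all $\beta$:
\begin{itemize}
\item $w_1(z)\le C_0w_\beta(z)$;
\item $\mu_\beta(\cdot\mid z)$ is reversible for a Markov chain with moves of size at most $L$ and spectral gap at least $1/\tau$.
\end{itemize}
Then $U\big(C_0(1+R\tau e^L)\big)\le\eps$.
\end{enumerate}
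\end{prop}

The first condition involves neither a density ratio nor any mixing property. In the second, $z$ may stand for the topic or plan of a response. There can be exponentially many plans, with no local moves between them. Coverage is charged only for choosing the plan, and refining a response within its plan costs a polynomial.

\paragraph{An exponential separation.} Take one prompt and responses $(z,y)\in\{0,1\}\times\{0,1\}^H$, with $\pi_0$ uniform. Write $|y|$ for the number of ones, and put $\lambda=\ln9$, $R=3H$ and $\gamma=1/R$. Define
\[
f^+=\lambda|y|,\qquad f^-=f^+-\lambda z\,(|y|-0.6H)_+,\qquad f^{v}=f^++\lambda\big(H/8-\Ham(y,v)\big)_+,
\]
and let $\cF=\{f^+,f^-\}\cup\{f^v:v\in\{0,1\}^H\}$. Let $\rho=2\lambda\Ham(y,y')$ between responses with the same $z$, and $\rho=2\lambda H$ otherwise.

\begin{prop}\label{prop:example}
Suppose $f^*\in\{f^+,f^-\}$, and let $\theta=e^{-H/50}$ and $\eps\in(0,1)$.
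\begin{enumerate}
\item With either update, Algorithm~\ref{alg:main} has $\E\TV(\hpi,\pi^*)\le\theta+\eps$ after $\mathrm{poly}(H,1/\eps)$ comparisons.
\item The set $\{f^+\ne f^-\}$ has probability at most $\theta$ under both $\pi_0$ and $\pi_{f^-}$, although $\TV(\pi_{f^+},\pi_{f^-})\ge\frac12-\theta$.
\item Every learner that uses $N$ pairs drawn from $\pi_0$ has expected error at least $\frac14-(N+1)\theta$ for one of the two rewards.
\end{enumerate}
\end{prop}

Part (2) shows why intermediate values of $\beta$ matter. If the truth is $f^+$, a learner that holds $f^-$ receives no signal for exponentially long from any mixture of base and on-policy samples. In this example the target has two halves at distance greater than $R$. The class also contains $e^{\Omega(H)}$ perturbations with disjoint supports, obtained by taking $v$ in a code of distance $H/4$, so its eluder dimension is exponential.

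The pair $f^\pm$ by itself lies in the two-dimensional linear class with features $(|y|,\ z(|y|-0.6H)_+)/(2H)$. The second feature has variance at most $\theta$ under $\pi_0$ and $\Omega(1)$ under $\pi_{f^+}$. Hence the batch size threshold of \citet{kim26} is $e^{\Omega(H)}$ here.

\section{Conclusion}

We have shown that, for general Lipschitz reward classes, the reach of coverage improvement is a maximum flow along the regularization path. On-policy DPO with a randomized KL coefficient learns the part of the target that this flow delivers, and no learner can guarantee substantially more in a neighborhood of the instance. Our results are statistical. They assume realizability, bounded rewards and exact sampling from sequence-level geometric mixtures, which tokenwise logit mixing only approximates. We have not determined the best polynomial factor in Corollary~\ref{cor:main}, nor whether DPO minimization alone can achieve a total sample size linear in $C$.

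\appendix

\section{Related Work}\label{app:related}

\subsection{Theory of online preference learning}

The closest work is \citet{kim26}, from whom we take the question and the distribution learning viewpoint. They study linear softmax classes under preference feedback, and general classes under noiseless reward distillation. Both convergence results need a batch size above a coverage threshold, and their lower bound concerns offline learners. Their coverage depends on the features and can be small when density ratios are large, so our upper bound does not subsume theirs on every linear instance.

\citet{xiong24} and \citet{xie25} obtain guarantees through explicit exploration. \citet{foster25} show that coverage lower bounds the number of sampling calls in the worst case. Their proof, like ours, hides one good alternative among many. Our construction starts from an arbitrary instance and an optimal cut of it. \citet{huang26} identify policy optimization methods whose cost is polynomial in the coverage of the base model. \citet{kang26} bounds the temperature-zero regret of greedy online DPO. The truncated density ratio to which $U$ reduces under the vacuous metric appears in the analysis of rejection sampling and inference-time alignment \citep{block23,huang25}.

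\subsection{Learning without exploration}

That a no-regret learner becomes accurate on its own data distribution is the idea behind DAgger \citep{ross11} and regression-based bandit algorithms \citep{foster20}. \citet{dong21} combine it with smoothness to reach local maxima in nonlinear bandits without a bound on the eluder dimension. \citet{slivkins25} characterize the asymptotic failure of greedy bandit algorithms by the existence of a \emph{decoy}, a wrong model that is correct on its own action. Our cuts give rise to approximate decoys along an entire path. The damped update is a logit-space form of conservative policy iteration \citep{kakade02}. The $\beta=1$ term of $W$ is the squared Fisher--Rao gradient of the KL divergence, which does not dominate that divergence in general \citep{carrillo24}.

\subsection{Tempering and flows}

Geometric mixtures of policies have been used as samplers by \citet{munos24}, \citet{calandriello24} and \citet{shi25}. Randomizing the exponent is borrowed from simulated tempering \citep{marinari92}. The hypothesis of Proposition~\ref{prop:suff}(2) is modeled on the conditions of \citet{woodard09} for tempering chains. The hypothesis of part (1) is related to the Wasserstein action that \citet{guo25} use for annealed Langevin sampling. Congestion of flows is a classical tool for bounding mixing times \citep{sinclair92}. These works on sampling take the energy function as given, whereas here it has to be learned.

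\section{Analysis of Tempered On-policy DPO}

We use two elementary facts. First, if $\osc(f-f')\le1$, then $e^{-1}\le\pi_f/\pi_{f'}\le e$. Second, if $p\le e\,q$ pointwise, then $\Var_p(g)\le\E_p(g-\E_qg)^2\le e\Var_q(g)$.

\subsection{Proof of Proposition~\ref{prop:cut}}

Fix a prompt and put $g=f-f^*$, which is $1$-Lipschitz with $\osc g\le2R$. For $0\le i\le m$, let
\[
\beta_i=i/m,\qquad \nu_i=\pi_{\beta_if},\qquad V_i=\Var_{\nu_i}(g),\qquad W=\sum_{i=0}^mV_i.
\]
Shifting $f$ by a constant changes none of these, so we may assume $\E_{\nu_m}g=0$. We will find a set $S$ with
\begin{equation}\label{eq:goal}
\begin{gathered}
\cp(S)\le161W,\qquad \TV(\pi_f,\pi^*)\le\pi^*(S^c)+22RW+2\sqrt W,\\
\KL{\pi_f}{\pi^*}\le3R\big(\pi^*(S^c)+22RW\big).
\end{gathered}
\end{equation}
Since $\pi^*(S^c)\le U_x(C)+C\cp(S)$, the proposition then follows by averaging over $x$ and applying Jensen's inequality to $\sqrt W$.

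If $W>1/(4em)$, then $22RW\ge1$ because $m\le2R$. As $\TV\le1$ and $\mathrm{KL}\le2R$, the set $S=\cA$ satisfies Eq.~\eqref{eq:goal}. From now on assume $W\le1/(4em)$, and take
\[
S=\{a:g(a)\ge-1\}.
\]
This set is nonempty since $\E_{\nu_m}g=0$.

\paragraph{Step 1: One level serves all temperatures.} Comparisons within one temperature do not see the mean of $g$. However, neighboring temperatures overlap: $\nu_{i+1}\le e\nu_i$. Writing $\bar g_i=\E_{\nu_i}g$, we get
\[
|\bar g_{i+1}-\bar g_i|\le\big(\E_{\nu_{i+1}}(g-\bar g_i)^2\big)^{1/2}\le\sqrt{eV_i}.
\]
Since $\bar g_m=0$, the Cauchy--Schwarz inequality gives $|\bar g_i|\le\sqrt{emW}\le\frac12$ for every $i$. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\nu_i(|g|>1)\le4V_i\le\tfrac12.
\end{equation}

\paragraph{Step 2: Bounding the capacity.} Write $\mu_{\beta_i}=Z_i\nu_ie^{-\beta_ig}$ with a normalizing constant $Z_i$. By Eq.~\eqref{eq:cheb},
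\[
1\ge\mu_{\beta_i}(|g|\le1)\ge Z_ie^{-1}\nu_i(|g|\le1)\ge Z_i/(2e).
\]
For $a\notin S$, comparison with a nearest point of $S$ gives $g(a)\ge-1-\rho(a,S)$. Therefore
\[
\mu_{\beta_i}(a)e^{-\beta_i\rho(a,S)}=Z_i\nu_i(a)e^{-\beta_i(g(a)+\rho(a,S))}\le2e^2\nu_i(a).
\]
For $\beta\in[\beta_i,\beta_{i+1}]$ we have $\mu_\beta\le e\mu_{\beta_i}$ and $e^{-\beta t}\le e^{-\beta_it}$. Hence $c(a,\rho(a,S))\le2e^3\sum_i\nu_i(a)$. Summing over $a\notin S$ and using Eq.~\eqref{eq:cheb},
\[
\cp(S)\le2e^3\sum_i\nu_i(S^c)\le8e^3W\le161W.
\]

\paragraph{Step 3: The policy is close to the target conditioned on $S$.} Let $\varphi=e^{-g}1_S$, so that $\pi^*(\cdot\mid S)=\pi_f\varphi/\E_{\pi_f}\varphi$. Considering $g\ge-1$ and $g<-1$ separately, one checks that
\[
|\varphi-1|\le2|g|,\qquad\varphi\le1-g+g^2.
\]
By the triangle inequality through the measure $\pi_f\varphi$,
\[
\TV\big(\pi_f,\pi^*(\cdot\mid S)\big)\le\tfrac12\E_{\pi_f}|\varphi-1|+\tfrac12|\E_{\pi_f}\varphi-1|\le2\E_{\pi_f}|g|\le2\sqrt W.
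\]
Together with $\TV(\pi^*(\cdot\mid S),\pi^*)=\pi^*(S^c)$, this is the total variation bound in Eq.~\eqref{eq:goal}.

Next, $\KL{\pi_f}{\pi^*}=\E_{\pi_f}g-\ln Z_m=-\ln Z_m$, and $\pi^*(S)=Z_m\E_{\pi_f}\varphi\le Z_m(1+W)$. With $s=-\ln\pi^*(S)$, it follows that $\KL{\pi_f}{\pi^*}\le\min(s,2R)+W$. Finally,
\[
\pi^*(S^c)=1-e^{-s}\ge\frac{s}{1+s}\ge\frac{\min(s,2R)}{3R},
\]
which gives the KL bound in Eq.~\eqref{eq:goal}.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

By Proposition~\ref{prop:cut} and Jensen's inequality, it suffices to show that $\frac1K\sum_k\E W(f_k)=O(\xi)$. Define
\[
W(f;h)=\E_x\sum_{\beta\in\cB}\Var_{\pi_{\beta f}}(h-f^*),
\]
so that $W(f)=W(f;f)$. The two responses in a pair are independent given $(x,\beta)$. A pair drawn in round $k$ therefore satisfies, conditionally on the past,
\begin{equation}\label{eq:pair}
\E(\Delta h-\Delta f^*)^2=\frac{2W(f_k;h)}{m+1}.
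\end{equation}
All logits lie in $[-\gamma R,\gamma R]$, and on this interval $\sigma'\ge\alpha/4$ with $\alpha:=e^{-\gamma R}$.

\paragraph{The averaged update.} We use the standard argument for exp-concave losses \citep{cbl06}. Let $\ell_k(h)=\LDPO(h;D_k)$, and let $p_1$ be uniform on $\cF$. The function $\sigma(z)^\alpha$ is concave wherever $e^z\ge\alpha$, so $e^{-\alpha\ell_k}$ is concave on $\conv\cF$. Hence
\[
\frac{1}{|\cF|}e^{-\alpha\sum_k\ell_k(f^*)}\le\frac1{|\cF|}\sum_{h\in\cF}e^{-\alpha\sum_k\ell_k(h)}=\prod_k\E_{h\sim p_k}e^{-\alpha\ell_k(h)}\le e^{-\alpha\sum_k\ell_k(f_k)}.
\]
Thus $\sum_k(\ell_k(f_k)-\ell_k(f^*))\le d/\alpha$.

Given the past and the pair, the mean of $\ell_k(f_k)-\ell_k(f^*)$ is the KL divergence between two Bernoulli laws with logits $\gamma\Delta f^*$ and $\gamma\Delta f_k$. By Taylor's theorem it is at least $\frac\alpha8\gamma^2(\Delta f_k-\Delta f^*)^2$. Eq.~\eqref{eq:pair} now yields
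\[
\frac1K\sum_k\E W(f_k)\le\frac{4(m+1)d}{\alpha^2\gamma^2K}=O(\xi).
\]

\paragraph{The damped update: estimation.} This is the usual maximum likelihood bound. Condition on the past. Let $P_h=\sigma(\gamma\Delta h)$ and $\mathcal E(h)=\E(P_h-P_{f^*})^2$. By Markov's inequality,
\begin{align*}
\Pr(h_k=h)&\le\E\exp\Big(\tfrac12\LDPO(f^*;D_k)-\tfrac12\LDPO(h;D_k)\Big)\\
&=\Big(\E\Big[\sqrt{P_hP_{f^*}}+\sqrt{(1-P_h)(1-P_{f^*})}\Big]\Big)^n\le e^{-n\mathcal E(h)/4}.
\end{align*}
So $\Pr(\mathcal E(h_k)>s)\le e^{d-ns/4}$, and integration gives $\E\,\mathcal E(h_k)\le4(d+1)/n$. By Eq.~\eqref{eq:pair} and the lower bound on $\sigma'$,
\begin{equation}\label{eq:mle}
\E W(f_k;h_k)\le\frac{32(m+1)(d+1)}{\alpha^2\gamma^2n}.
\end{equation}

\paragraph{The damped update: descent.} Define the potential
\[
\Psi(f)=\tfrac12\E_x\Var_{\pi_0}(f-f^*)+\sum_{\beta\in\cB\setminus\{0\}}\beta^{-2}\,\KL{\pi_{\beta f}}{\mu_\beta}\ \ge0.
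\]
Along a line $f^{(s)}=f^*+g_s$ with velocity $\dot g$, differentiation gives
\begin{equation}\label{eq:deriv}
\frac{d}{ds}\Psi(f^{(s)})=\E_x\sum_{\beta\in\cB}\Cov_{\pi_{\beta f^{(s)}}}(g_s,\dot g).
\end{equation}
First take $g_s=s(f_1-f^*)$. Every variance of $f_1-f^*$ is at most $R^2$, so integrating over $[0,1]$ shows that $\Psi(f_1)\le(m+1)R^2/2$.

Next take $g_s=(1-s)g+sv$ with $g=f_k-f^*$ and $v=h_k-f^*$. Under any distribution,
\[
\Cov(g_s,v-g)=\tfrac12\Var(v)-\tfrac12\Var(g)-(\tfrac12-s)\Var(v-g).
\]
For $s\le\eta\le\frac12$ the last term can be dropped. Also $\osc(f^{(s)}-f_k)\le2R\eta=1$, so variances under $\pi_{\beta f^{(s)}}$ and $\pi_{\beta f_k}$ agree up to a factor $e$. Integrating Eq.~\eqref{eq:deriv} over $[0,\eta]$ gives
\[
\Psi(f_{k+1})-\Psi(f_k)\le\frac\eta2\Big(e\,W(f_k;h_k)-e^{-1}W(f_k)\Big).
\]
We sum over $k$ and apply Eq.~\eqref{eq:mle} to obtain
\[
\frac1K\sum_k\E W(f_k)\le\frac{2e(m+1)R^3}{K}+\frac{32e^2(m+1)(d+1)}{\alpha^2\gamma^2n}=O(\xi).
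\]
\qed

\section{Analysis of Edit Flows}

\subsection{Proof of Theorem~\ref{thm:flow}}

Let $Q$ be an edit flow of congestion $C$, and let $S\subseteq\cA$. Chains that end in $S$ have mass at most $\pi^*(S)$. Every other chain has a first index $i$ with $a_i\notin S$, and at that index $t_i\ge\rho(a_i,S)$. These chains have mass at most $C\cp(S)$. Minimizing over $S$ shows that the mass of $Q$ is at most $1-U_x(C)$.

For the converse, we build a network. It has a source, a sink and a node for each response $a$. It also has a \emph{gate} $(a,t)$ for each $t\in T_a:=\{\rho(b,a):b\ne a\}\cup\{\infty\}$. The arcs are:
\begin{itemize}
\item from the source to $(a,\infty)$, and from each $b\ne a$ to $(a,\rho(b,a))$, with infinite capacity;
\item from $(a,t)$ to the gate of $a$ with the next smaller value, or to $a$ itself if $t=\min T_a$, with capacity $Cc(a,t)$;
\item from $a$ to the sink, with capacity $\pi^*(a)$.
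\end{itemize}
Consider a cut of finite value, and let $S$ be the set of responses on the source side. For $a\in S$, the arc to the sink is cut. For $a\notin S$, the gate $(a,\rho(a,S))$ is on the source side, so some arc between this gate and $a$ is cut. Its capacity is at least $Cc(a,\rho(a,S))$ because $c(a,\cdot)$ is nonincreasing. The value of the cut is therefore at least $\pi^*(S)+C\cp(S)\ge1-U_x(C)$.

By the max-flow min-cut theorem \citep{ford56}, there is a flow of value at least $1-U_x(C)$. Decompose it into paths and record the responses along each path. This gives a measure $Q$ on edit chains that meets the endpoint constraint. Every entry into $a$ by an edit of size at least $t$ passes through the gate $(a,t')$, where $t'=\min\{s\in T_a:s\ge t\}$. Such entries have total mass at most $Cc(a,t')\le Cc(a,t)$.\qed

\subsection{Proof of Proposition~\ref{prop:suff}}

Fix a prompt and a set $S$, and let $\partial S=\{a\notin S:\rho(a,S)\le L\}$. By Eq.~\eqref{eq:cap},
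\begin{equation}\label{eq:bdry}
\pi_0(S^c)\le\cp(S),\qquad\mu_\beta(\partial S)\le e^L\cp(S)\quad\text{for all }\beta.
\end{equation}

\paragraph{Part (1).} The coupling gives $\mu_{\beta_i}(S^c)\le\mu_{\beta_{i-1}}(S^c)+\mu_{\beta_i}(\partial S)+\eps/T$. Summing over $i$ and applying Eq.~\eqref{eq:bdry}, we get $\pi^*(S^c)\le(1+Te^L)\cp(S)+\eps$.

\paragraph{Part (2).} Take $z$ in the given set, and let $q_\beta=\mu_\beta(S^c\mid z)$. Applying the Poincar\'e inequality to $1_S$ shows that $q_\beta(1-q_\beta)$ is at most $\tau$ times the stationary probability of a move from $S$ to $S^c$. Such a move lands in $\partial S$. Therefore
\[
\frac{dq_\beta}{d\beta}=\Cov_{\mu_\beta(\cdot\mid z)}(f^*,1_{S^c})\le Rq_\beta(1-q_\beta)\le R\tau\,\mu_\beta(\partial S\mid z).
\]
Integrating and using $w_1(z)\le C_0w_\beta(z)$ gives
\[
w_1(z)q_1\le C_0w_0(z)q_0+C_0R\tau\int_0^1w_\beta(z)\mu_\beta(\partial S\mid z)\,d\beta.
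\]
Sum over these $z$, add the mass $\eps$ of the others, and apply Eq.~\eqref{eq:bdry}. This yields $\pi^*(S^c)\le C_0(1+R\tau e^L)\cp(S)+\eps$.\qed

\subsection{Proof of Proposition~\ref{prop:example}}

Each member of $\cF$ differs from $f^+$ by a $\frac12$-Lipschitz function and has oscillation at most $9\lambda H/8\le R$. So Assumption~\ref{ass:class} holds for either truth, with $d=O(H)$.

\paragraph{Part (2).} The two functions differ on $B=\{z=1,\ |y|>0.6H\}$. Hoeffding's inequality gives $\pi_0(B)\le\theta$. For uniform $y$ we have $\E\,9^{|y|}=5^H$, so
\[
\pi_{f^-}(B)\le\pi_{f^-}(z=1)\le9^{0.6H}/5^H\le\theta.
\]
On the other hand, $\pi_{f^+}(z=1)=\frac12$.

\paragraph{Part (1).} We apply Proposition~\ref{prop:suff}(2) with the latent variable $z$. For $f^*=f^+$ we use both values of $z$, and $w_\beta\equiv\frac12$. For $f^*=f^-$ we use only $z=0$, for which $w_\beta(0)\ge\frac12$ and $w_1(0)\ge1-\theta$. In these cases $\mu_\beta(\cdot\mid z)$ is a product measure. Resampling one random coordinate has spectral gap $1/H$ and moves by at most $2\lambda$. Hence $U(C)\le\theta$ for $C=2(1+243H^2)$, and Theorem~\ref{thm:upper} applies.

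\paragraph{Part (3).} With probability at least $1-2N\theta$, no sampled response lies in $B$. On this event the data can be coupled to coincide under $f^+$ and $f^-$. By the triangle inequality, the two expected errors sum to at least $(1-2N\theta)\TV(\pi_{f^+},\pi_{f^-})\ge\frac12-(2N+1)\theta$.\qed

\section{Proof of the Lower Bound and Local Optimality}

\subsection{Proof of Theorem~\ref{thm:lower}}

Set
\[
C=\frac{7N}{G\delta^3},\qquad n_0=\Big\lceil\frac N{G\delta}\Big\rceil,\qquad M=\Big\lceil\frac{3n_0}\delta\Big\rceil.
\]
Since $N\ge G$, we have $M\le7N/(G\delta^2)=\delta C$. For each $x$, choose $S_x$ attaining $U_x(C)$. The empty set has value $1-C\le0$ and the full set has value $0$, so we may take $S_x$ nonempty. From $U(C)\ge0$ we get
\begin{equation}\label{eq:S}
\E_x\cp_x(S_x)\le1/C,\qquad\E_x\pi^*(S_x^c\mid x)\ge U(C).
\end{equation}

\paragraph{Step 1: Construction.} The new prompts are pairs $(x,i)$, with $x\sim\cD$ and an independent uniform \emph{group} $i\in[G]$. The responses to $(x,i)$ are
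\[
S_x\ \cup\ \big(S_x^c\times[M]\big).
\]
We call $S_x^c\times\{j\}$ \emph{copy $j$}. The union of $S_x$ with any one copy is identified with $\cA_x$ and carries the metric $\rho$. For $j\ne l$, put
\[
\rho'\big((a,j),(b,l)\big)=\min_{s\in S_x}\{\rho(a,s)+\rho(s,b)\}.
\]
This is the usual gluing of pseudometric spaces along a common subset. The base policy $\pi_0'$ gives each response a weight proportional to the $\pi_0$-probability of the underlying element of $\cA_x$.

Let $u(a)=\min\{\rho(a,S_x),R\}$. Define $\tilde f=f^*-u$ on $S_x$ and on every copy. For $J\in[M]^G$, define $f_J$ on prompts of group $i$ by
\[
f_J=\tilde f+u\cdot1\{\text{copy }J_i\}.
\]
Let $\cF=\{f_J:J\in[M]^G\}$. Then $\ln|\cF|\le G\ln M\le G\ln(7N/\delta^2)$.

\paragraph{Step 2: Each $f_J$ gives a valid padding.} Clearly $\osc f_J\le2R$. On the union of $S_x$ with one copy, $f_J-f_{J'}$ equals $0$, $u$ or $-u$, each of which is $1$-Lipschitz. Between $(a,j)$ and $(b,l)$ with $j\ne l$, it changes by at most $u(a)+u(b)\le\rho'((a,j),(b,l))$. So Assumption~\ref{ass:class} holds with range $2R$.

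Embed $\cA_x$ as the union of $S_x$ with copy $J_i$, on which $f_J=f^*$. Under $\pi_{\beta f_J}$, the other copies have total mass at most
\[
(M-1)\frac{\sum_{a\notin S_x}\pi_0(a)e^{\beta(f^*(a)-u(a))}}{\sum_{a\in\cA_x}\pi_0(a)e^{\beta f^*(a)}}=(M-1)\sum_{a\notin S_x}\mu_\beta(a)e^{-\beta u(a)}\le M\cp_x(S_x).
\]
The last step uses $c(a,u(a))=c(a,\rho(a,S_x))$, which holds because $c(a,\cdot)$ is constant on $[R,\infty]$. The bound is uniform in $\beta$, and by Eq.~\eqref{eq:S} its average over $x$ is at most $M/C\le\delta$. This proves part (1).

For a policy $\pi$, let $b_i(\pi,j)=\E_x\,\pi(\text{copy }j\mid(x,i))$. The bound above with $\beta=1$, together with Eq.~\eqref{eq:S}, gives
\begin{equation}\label{eq:mass}
b_i(\pi_{f_J},J_i)\ge\E_x\pi^*(S_x^c\mid x)-\delta\ge U(C)-\delta.
\end{equation}

\paragraph{Step 3: The learner rarely finds the true copy.} Draw $J$ uniformly. Let $N_i$ be the number of comparisons that the learner makes in group $i$.

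Fix $i$ and consider an auxiliary run with the same internal randomness and the same uniform variables generating the labels. In this run, comparisons in group $i$ are answered using $\tilde f$. The run is stopped, with a fixed default output, if it asks for more than $n_0$ comparisons in that group. Let $\hpi^{(i)}$ be its output and $\mathcal T_i$ the set of copies it queries in group $i$. Then $|\mathcal T_i|\le2n_0$, and $(\hpi^{(i)},\mathcal T_i)$ is independent of $J_i$.

In group $i$, the functions $f_J$ and $\tilde f$ differ only on copy $J_i$. If $J_i\notin\mathcal T_i$, the two runs therefore agree for as long as the auxiliary one lasts. If moreover $N_i\le n_0$, the auxiliary run is never stopped and $\hpi=\hpi^{(i)}$. Hence
\[
\E\,b_i(\hpi,J_i)\le\Pr(N_i>n_0)+\Pr(J_i\in\mathcal T_i)+\E\,b_i(\hpi^{(i)},J_i)\le\frac{\E N_i}{n_0}+\frac{2n_0+1}M.
\]
The average of the right side over $i$ is at most $N/(Gn_0)+3n_0/M\le2\delta$. Combining this with Eq.~\eqref{eq:mass},
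\[
\E\TV(\hpi,\pi_{f_J})\ge\frac1G\sum_{i=1}^G\E\big[b_i(\pi_{f_J},J_i)-b_i(\hpi,J_i)\big]\ge U(C)-3\delta.
\]
The maximum over $J$ is at least this average, which proves part (2).\qed

\subsection{Proof of Lemma~\ref{lem:stable}}

Fix a prompt $x'$ with image $x$, and let $\zeta=\max_\beta\mu'_\beta(\cA'_{x'}\setminus\cA_x\mid x')$. If $\zeta>\frac12$, then $U'_{x'}(2C)\le1\le2\zeta$.

Otherwise $\mu'_\beta\ge\mu_\beta/2$ on $\cA_x$ for all $\beta$. Given $S'\subseteq\cA'_{x'}$, let $S=S'\cap\cA_x$. For $a\in\cA_x\setminus S$ we have $\rho'(a,S')\le\rho(a,S)$, so $\cp_{x'}(S')\ge\cp_x(S)/2$. Also $\mu_1'(\cA'_{x'}\setminus S')\le\pi^*(\cA_x\setminus S)+\zeta$. Thus $U'_{x'}(2C)\le U_x(C)+\zeta$. Averaging over $x'$ completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:main}}

For the lower bound, take $G=\lfloor d/\Lambda\rfloor$ in Theorem~\ref{thm:lower}. Then $1\le G\le N$, $\ln|\cF|\le d$ and $G\ge d/(2\Lambda)$. The claim follows because $U$ is nonincreasing.

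For the upper bound, let $C=\delta N/(R^3d)$, which is at least $R$. Apply Theorem~\ref{thm:upper} to any admissible padding, with range $2R$ and argument $2C$. We have $\xi=O(R^3d/N)$, so $(C+R)\xi+\sqrt\xi=O(\delta)$. By Lemma~\ref{lem:stable}, the expected error is at most $U'(2C)+O(\delta)\le U(C)+O(\delta)$.\qed

\end{document}
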